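\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bbb{{\bf b}}
\def\cA{{\cal A}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\eps{\varepsilon}
\def\vol{{\rm vol}}

\begin{document}
\title{\bf Convergence of Deep ReLU Networks to Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much smoothness guarantees that a function on $[0,1]^d$ is a uniform limit of fixed-width deep ReLU networks with bounded first and output layers for which $\sum_{n\ge2}(\|\bW_n-I\|+\|\bbb_n\|)$ stays bounded. Finiteness of this sum is the sufficient condition of Xu and Zhang for convergence as the depth tends to infinity. For $d\ge2$, we prove that every function of class $C^s$ is such a limit if and only if $s>d$. For $d\ge3$, the smallest width that suffices has the exact order $\log\frac1{s-d}$ as $s\downarrow d$, and the metric entropy of these networks, taken over all depths, has exponent $1-e^{-\Theta(m)}$ at width $m$. We also show that the weights must be allowed to change with the depth. A single infinite network that satisfies the condition has no differentiable limits other than affine functions, whereas any nonsummable bound on the layers admits every continuous function as a limit.
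\end{abstract}

\section{Introduction}

Very deep neural networks are usually built from layers that are close to the identity mapping \cite{He}. Xu and Zhang \cite{XZ} related this practice to convergence. They proved that a ReLU network of fixed width, with weight matrices $\bW_n$ and bias vectors $\bbb_n$, converges as its depth tends to infinity provided that
\begin{equation}\label{XZcondition}
\sum_{n\ge2}\bigl(\|\bW_n-I\|+\|\bbb_n\|\bigr)<+\infty .
\end{equation}
Convergence conditions were later found for convolutional networks, other activation functions and variable widths \cite{HXZ,XZcnn,XZuniform}. In these works the parameters are given. Convergence of networks that approximate a prescribed function was explicitly left for later study in \cite{XZ}.

The approximation of prescribed functions is well understood when the layers may be far from the identity. Hanin and Sellke \cite{HS} proved that width $d+1$ suffices for continuous functions of $d$ variables. Yarotsky \cite{Yarotsky}, Shen, Yang, and Zhang \cite{SYZ}, and Siegel \cite{Siegel} obtained optimal rates. Zhang, Shen, and Xu \cite{ZSX} recently constructed a single sine--ReLU network whose successive layers approximate a given target. These results do not control the sum in (\ref{XZcondition}).

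In this paper, we ask which functions can be reached when this sum is controlled. Condition (\ref{XZcondition}) is the counterpart of absolute convergence of a Fourier series. There, the basic result is Bernstein's theorem: all periodic functions of class $C^s$ in $d$ variables have absolutely convergent Fourier series exactly when $s>d/2$. We seek the corresponding theorem for deep ReLU networks.

For a single infinite network the answer is negative. We prove that under (\ref{XZcondition}) a differentiable limit must be affine (Theorem \ref{single}), so that not even $x^2$ is obtained. We therefore consider sequences of finite networks of fixed width whose weights may change with the depth, while the sum in (\ref{XZcondition}) and the first and output layers stay bounded. This includes residual layers scaled by the reciprocal of the depth. Our main result, Theorem \ref{main}, states for $d\ge2$ that
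$$
\mbox{\it every $f\in C^s([0,1]^d)$ is a uniform limit of such networks if and only if $s>d$.}
$$
No single width serves all $s>d$. For $d\ge3$, the smallest sufficient width satisfies
$$
m(s,d)\asymp\log\frac1{s-d},\qquad s\downarrow d.
$$
The reason is that, for $d\ge3$, the $\eps$-entropy of the networks of width $m$ has exponent $1-e^{-\Theta(m)}$ in $1/\eps$ (Theorem \ref{exponent}). For $s\le d$, the sum in (\ref{XZcondition}), together with the norms of the first and output layers, has to grow like $\log(1/\eps)$ to reach accuracy $\eps$ on the unit ball of $C^s$ at a fixed width.

Both directions start from one observation. A neuron that passes through many layers close to the identity computes a maximum of affine functions, and its contribution to (\ref{XZcondition}) is the length of the curve formed by their coefficients. For sufficiency, we construct a very short curve, a superposition of helices traversed in Gray code order, whose affine functions single out the cells of a fine grid one at a time. For necessity, we prove that a maximum along any curve of bounded length in $\bR^m$ is determined to accuracy $\eps$ by $O(\eps^{-1+3^{-m}})$ of its terms. We then extend this saving to interacting neurons by random sampling.

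The closest results known to us concern different classes of networks. Shallow networks with bounded variation and unbounded width reach all functions with about $d/2$ derivatives \cite{Bach,Barron}, and their entropy exponent is $2d/(d+3)$ \cite{SX}. Bartlett, Evans, and Long \cite{BEL} factored smooth bi-Lipschitz maps into general nonlinear maps close to the identity. E, Ma, and Wu \cite{EMW} introduced function spaces for residual networks whose blocks contain a hidden layer. Cheng, Li, Lin, and Shen \cite{CLLS} studied the time that a flow needs to reach a target. Marion \cite{Marion} bounded the complexity of residual networks whose weights vary regularly with the layer index. The networks considered here have no nonlinearity other than the ReLU applied to the state, whose continuous-depth counterpart is a differential inclusion \cite{ZS}, and no regularity in the layer index is assumed.

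The paper is arranged as follows. Section 2 defines the classes of limit functions. Section 3 shows how to compute maxima of affine functions by layers close to the identity, and Section 4 treats limits of a single network. We approximate smooth functions in Section 5 and bound the metric entropy in Section 6. In Section 7 we derive the main theorem and interpret it for residual networks.

\section{Deep ReLU Networks and Their Limit Functions}

In this section, we fix the notation and formulate the problem.

We write $\|\cdot\|$ for the maximum norm of a vector and for the induced matrix norm, which is the largest absolute row sum. The Euclidean norm is $\|\cdot\|_2$. For an affine function $\ell(z)=w\cdot z+c$ we put $\|\ell\|:=\sum_i|w_i|+|c|$. Maxima of vectors and the ReLU function $\sigma(t):=\max(t,0)$ are taken componentwise. Closures and distances of functions refer to the uniform norm on $[0,1]^d$. For $s>0$, we denote by $C^s$ the usual Banach space on $[0,1]^d$, which is a H\"older space when $s\notin\bN$.

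Let $\bW_1\in\bR^{m\times d}$, $\bW_n=I+\bP_n\in\bR^{m\times m}$ for $n\ge2$, and $\bbb_n\in\bR^m$. The ReLU network of width $m$ with these parameters is
$$
\cN_1(x):=\sigma(\bW_1x+\bbb_1),\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bbb_n),\quad n\ge2,\quad x\in[0,1]^d.
$$
Its output at depth $L$ is $\ell\circ\cN_L$, where $\ell:\bR^m\to\bR$ is affine.

\begin{definition}{\bf (Cost and limit functions)}
The cost of the $n$-th layer, $n\ge2$, is $a_n:=\|\bP_n\|+\|\bbb_n\|$. The cost of the network $\ell\circ\cN_L$ is
$$
\|\bW_1\|+\|\bbb_1\|+\sum_{n=2}^La_n+\|\ell\|.
$$
We denote by $\cF_m(R)$ the set of outputs of all networks of width $m$, arbitrary depth and cost at most $R$, and we put
$$
\cA_m:=\bigcup_{R\in\bN}\overline{\cF_m(R)},\qquad \cA:=\bigcup_{m\in\bN}\cA_m.
$$
\end{definition}

The classes $\cA_m$ increase with $m$ and do not depend on the choice of norms. The $n$-th layer is $(1+a_n)$-Lipschitz. Since $\cN_{n-1}\ge0$, we also have
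\begin{equation}\label{basic}
\|\cN_n(x)-\cN_{n-1}(x)\|\le a_n\bigl(1+\|\cN_{n-1}(x)\|\bigr).
\end{equation}
Hence, in a network of cost at most $R$, both $1+\|\cN_n(x)\|$ and the Lipschitz constant of $\cN_n$ are at most $(1+R)e^R$. In particular, (\ref{XZcondition}) implies that $\cN_n$ converges uniformly to some $\cN$, and then $\ell\circ\cN\in\cA_m$.

The metric entropy $\cH(\cF,\eps)$ of a set $\cF$ of functions is the logarithm of the least number of balls of radius $\eps$ in $C([0,1]^d)$ that cover $\cF$. By a theorem of Kolmogorov and Tikhomirov \cite{KT}, every ball $U$ of $C^s$ satisfies
\begin{equation}\label{KTbound}
\cH(U,\eps)\asymp\eps^{-d/s},\qquad \eps\to0.
\end{equation}

\section{Realization of Maxima by ReLU Layers}

In this section, we reduce the construction of networks of bounded cost to the construction of short paths of affine functions.

\begin{definition}{\bf (Gates and programs)}
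A gate is a function $g=\max_\tau\ell_\tau$, where $\tau\mapsto\ell_\tau$ is a continuous path of affine functions defined on a compact interval. Its length is the norm of the initial function plus the length of the path. A program with $G$ gates is a sequence
$$
y_j=g_j(x,y_1,\dots,y_{j-1}),\qquad 1\le j\le G,\quad x\in[0,1]^d,
$$
in which each $g_j$ is a gate. We denote by $\cP(G,\lambda)$ the set of functions $x\mapsto y_G$ computed by programs with $G$ gates of length at most $\lambda$.
\end{definition}

A polygonal path gives a {\it finite gate} $\max_{1\le j\le k}\ell_j$, of length $\|\ell_1\|+\sum_j\|\ell_{j+1}-\ell_j\|$. In particular, affine functions are gates. A gate of length $\lambda$ is $\lambda$-Lipschitz and satisfies $|g(z)|\le\lambda\max(1,\|z\|)$. Thus $|y_j|\le\lambda^j$ in a program with lengths at most $\lambda$, when $\lambda\ge1$.

We call a layer {\it elementary} if it replaces one neuron $z_i$ by $\sigma(z_i+\ell)$, where $\ell$ is an affine function of the other neurons, and leaves the other neurons unchanged. Its cost is $\|\ell\|$. We have
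\begin{equation}\label{split}
\sigma\bigl(\sigma(z_i+\alpha\ell)+\beta\ell\bigr)=\sigma\bigl(z_i+(\alpha+\beta)\ell\bigr),\qquad z_i,\alpha,\beta\ge0.
\end{equation}
An elementary layer can therefore be split into several elementary layers that share its cost in any prescribed proportions.

The next lemma uses a running maximum, as in \cite{HS}, and keeps track of the cost.

\begin{lemma}\label{simulate}
Let $g$ be a finite gate on $\bR^q$ of length at most $\theta\in(0,1]$ whose affine functions do not involve $z_i$, and fix a sign $\pm$. There are elementary layers of width $q+1$ and total cost at most $5\sqrt\theta$ that map $(z,0)$ to $(z\pm g(z)e_i,0)$ whenever $z\in[0,2]^q$ and $z_i\pm g(z)\ge0$.
\end{lemma}
\begin{proof}
Write $g=\max_{j\le k}\ell_j$ and let $v$ be the last neuron. For $j=1,\dots,k-1$ apply
$$
v\mapsto\sigma\bigl(v+\theta^{-1/2}(\ell_j(z)-\ell_{j+1}(z))\bigr).
$$
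By induction, $v=\theta^{-1/2}(\max_{l\le j+1}\ell_l(z)-\ell_{j+1}(z))$ after the $j$-th step. At the end, $v=\theta^{-1/2}(g(z)-\ell_k(z))\le2\sqrt\theta$, and the cost so far is at most $\sqrt\theta$. Next apply $z_i\mapsto\sigma(z_i\pm(\sqrt\theta\,v+\ell_k(z)))$, at cost at most $\sqrt\theta+\theta$. Finally apply $v\mapsto\sigma(v-2\sqrt\theta)$, which returns $v$ to zero.
\end{proof}

We can now sum infinitely many programs at fixed width and bounded cost. The intermediate values of each program are erased by running it backwards, a device due to Bennett \cite{Bennett}.

\begin{proposition}\label{compile}
Let $\lambda,S\ge1$ and $B:=(2\lambda)^GS^{2G}$. If $f_\nu\in\cP(G,\lambda)$ and $\sum_\nu|c_\nu|^{1/(2G)}\le S$, then
$$
\sum_\nu c_\nu f_\nu\in\overline{\cF_{d+G+1}(2+10G+2B)}.
$$
In the approximating networks, all layers but the first are elementary, and the output is $B(z-1)$ for one neuron $z$.
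\end{proposition}
\begin{proof}
We have $\sum_\nu|c_\nu|\sup|f_\nu|\le S^{2G}\lambda^G\le B$, so the series converges uniformly. Restricting a path to a fine partition does not increase its length and changes the gate arbitrarily little on bounded sets. Since gates are Lipschitz, it suffices to realize the sum exactly when it has finitely many terms, all $c_\nu\ne0$, and all gates are finite.

Start from $\cN_1(x)=(x,z_1,\dots,z_G,v)=(x,1,\dots,1,0)$, at cost $2$. Put $\rho_\nu:=(|c_\nu|/B)^{1/G}$ and $\theta_\nu:=2\lambda\rho_\nu$. Then $\sum_\nu\sqrt{\theta_\nu}\le1$. Fix $\nu$, write $\rho=\rho_\nu$, and let $y_1,\dots,y_G$ be the program for $f_\nu$. In terms of $x$ and $z_i=1+\rho^iy_i$, $i<j$, we have
$$
\rho^j\Bigl(w\cdot x+\sum_{i<j}w_i'y_i+c\Bigr)=\rho^jw\cdot x+\sum_{i<j}\rho^{j-i}w_i'(z_i-1)+\rho^jc .
$$
This linear transformation of affine functions has norm at most $2\rho$. Hence $\rho^jy_j$ is a gate of length at most $\theta_\nu$ in the variables $x,z_1,\dots,z_{j-1}$. Moreover, $|\rho^jy_j|\le1$.

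Using Lemma \ref{simulate}, add $\rho^jy_j$ to $z_j$ for $j=1,\dots,G-1$. Then add $c_\nu f_\nu/B=\pm\rho^Gy_G$ to $z_G$. Then subtract $\rho^jy_j$ from $z_j$ for $j=G-1,\dots,1$. This restores all neurons except $z_G$, at cost at most $10G\sqrt{\theta_\nu}$. We do this for each $\nu$ in turn. All $z_j$ stay in $[0,2]$, and at the end $B(z_G-1)=\sum_\nu c_\nu f_\nu$.
\end{proof}

Two simple programs will be used repeatedly.

\begin{lemma}\label{simple}
\begin{enumerate}
\item A convex function $\psi$ on $[0,1]$ whose absolute value and Lipschitz constant are at most $A$ agrees there with a gate of length at most $7A$. Any $\psi\in C^2[0,1]$ is computed by three gates whose lengths are bounded in terms of $\|\psi\|_{C^2}$.
\item For $0<\eta\le1$, the function $(u,v)\mapsto uv/\eta$ on $[-\eta,\eta]^2$ is computed by three gates of length at most $9$.
\end{enumerate}
\end{lemma}
\begin{proof}
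The function $\psi^*(\tau):=\max_{0\le t\le1}(\tau t-\psi(t))$ is $1$-Lipschitz and bounded by $2A$ on $[-A,A]$, and $\psi(t)=\max_{|\tau|\le A}(\tau t-\psi^*(\tau))$. A $C^2$ function is the difference of the convex functions $\psi+ct^2$ and $ct^2$, where $c=\max|\psi''|$. For the second claim, subtract the two gates
$$
\frac{(u\pm v)^2}{4\eta}=\max_{|\tau|\le1}\bigl(\tau(u\pm v)-\eta\tau^2\bigr).
$$
\end{proof}

\section{Limits of a Single ReLU Network}

This section shows that summability separates two extreme situations for a single infinite network. It also explains why a closure is taken in the definition of $\cA_m$.

\begin{lemma}\label{DC}
In a network of cost at most $R$, every component of every $\cN_n$ is a difference of two convex functions with Lipschitz constants at most $Re^R$.
\end{lemma}
\begin{proof}
The components of $\cN_1$ are convex. Suppose that $\cN_{n-1}=u-v$ with convex components, and let $\bP^\pm$ be the entrywise positive and negative parts of $\bP_n$. Put
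$$
u':=u+\bP^+u+\bP^-v+\bbb_n,\qquad v':=v+\bP^+v+\bP^-u.
$$
Then $\cN_n=\max(u',v')-v'$. The components are again convex, and their largest Lipschitz constant has grown by a factor of at most $1+\|\bP_n\|$.
\end{proof}

\begin{theorem}\label{single}
\begin{enumerate}
\item Suppose that a network of any fixed width satisfies (\ref{XZcondition}) and has the limit $\cN$. If $\ell$ is affine and $\ell\circ\cN$ is differentiable in $(0,1)^d$, then $\ell\circ\cN$ is affine.
\item Let $\delta_n\ge0$ and $\sum_n\delta_n=+\infty$. For every $f\in C([0,1]^d)$ there are an affine $\ell$ and a network of width $d+2$ with $a_n\le\delta_n$, $n\ge2$, that converges uniformly to a limit $\cN$ with $\ell\circ\cN=f$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, restrict all functions to a segment in $(0,1)^d$ with parameter $t\in(0,1)$, and take derivatives in $t$ in the sense of distributions. Each $\cN_n$ is piecewise linear, so the second derivatives of its components are purely atomic measures. By Lemma \ref{DC}, their total variations are bounded uniformly in $n$. Let $g\ge0$ be the $i$-th component of $\cN$. Then $g''$ is a finite measure, and we claim that it is purely atomic.

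On a compact interval where $g>0$, the $i$-th neuron is positive in all layers after some $n_0$. On that interval,
$$
g=(\cN_{n_0})_i+\sum_{n>n_0}(\bP_n\cN_{n-1}+\bbb_n)_i .
$$
By (\ref{XZcondition}), the twice differentiated series converges in total variation. Hence $g''$ is purely atomic on the open set $\{g>0\}$.

Now write $g=\sum_Jg{\bf 1}_J$, where $J=(\alpha,\beta)$ runs over the components of this set. The measure $(g{\bf 1}_J)''$ consists of $g''|_J$ and of atoms at those endpoints of $J$ that lie in $(0,1)$. The masses of these atoms are $g'(\alpha+)\ge0$ and $-g'(\beta-)\ge0$. For all but at most two components both atoms are present, and their masses add up to $-g''(J)$. Thus $\sum_J(g{\bf 1}_J)''$ converges in total variation, which proves that $g''$ is purely atomic.

It follows that $(\ell\circ\cN)''$ is purely atomic. An atom would be a point of nondifferentiability, so this measure vanishes. Therefore $\ell\circ\cN$ is affine on every segment, and hence affine.

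For the second claim, differences of finite gates are dense in $C([0,1]^d)$ by the lattice version of the Stone--Weierstrass theorem. So for some $B>0$ there are finite gates $g_\nu,h_\nu$ with
$$
f/B=\sum_{\nu\ge1}(g_\nu-h_\nu),\qquad \sum_{\nu\ge1}\sup|g_\nu-h_\nu|\le\frac12 .
$$
Choose $M_\nu\in\bN$ such that $g_\nu/M_\nu$ and $h_\nu/M_\nu$ have length at most $4^{-\nu}$. Start from $(x,z,v)=(x,1,0)$. At stage $\nu$, use Lemma \ref{simulate} to add $g_\nu/M_\nu$ to $z$ and subtract $h_\nu/M_\nu$ from it, and repeat this $M_\nu$ times. The neuron $z$ stays in $[0,2]$. Since $\sum_n\delta_n$ diverges, (\ref{split}) allows us to split each layer in turn into finitely many layers so that $a_n\le\delta_n$ for all $n$. Each operation of stage $\nu$ costs at most $5\cdot2^{-\nu}$, so by (\ref{basic}) the state moves by $O(2^{-\nu})$ during it. Hence the states converge uniformly to $(x,1+f/B,0)$.
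\end{proof}

We remark that the case $d=1$ is now settled. By Lemma \ref{DC}, Lemma \ref{simple} and Proposition \ref{compile}, the class $\cA$ then consists exactly of the Lipschitz functions whose derivative has bounded variation. From now on we assume that $d\ge2$.

\section{Approximation of Smooth Functions at Bounded Cost}

In this section, we prove that more than $d$ derivatives suffice. For $p\in\bN$ we put
\begin{equation}\label{gamma}
\gamma_p:=\biggl(\sum_{j=0}^{p-1}(d-1)^j\biggr)^{-1},\qquad r:=\frac1{2\pi\sqrt{dp}} .
\end{equation}
Note that $\gamma_p=1/p$ if $d=2$, and $\gamma_p\le(d-1)^{1-p}$ in general. For a power of two $N$, we let
$$
\Gamma_N:=\{0,\dots,N-1\}^d,\qquad \Omega_k:=\{x\in[0,1]^d:\|Nx-k\|\le r\},\quad k\in\Gamma_N.
$$

The main step is to store $N^d$ arbitrary numbers in a fixed number of gates of bounded length, with as large an amplitude as possible. The tangent planes of a paraboloid give the amplitude $N^{-d-1}$. We come arbitrarily close to the exponent $d$ by using circles at several scales, in the spirit of Assouad's embedding \cite{Assouad}, and by visiting the cells with the most significant digits changing fastest.

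\begin{lemma}\label{table}
There is a constant $\lambda=\lambda(d,p)$ with the following property. Let $N$ be a power of two, $\eta:=N^{-d-\gamma_p}$, and $|c_k|\le1$ for $k\in\Gamma_N$. Then some $T\in\cP(6dp+3,\lambda)$ satisfies $|T|\le\eta$ on $[0,1]^d$ and $T=\eta c_k$ on $\Omega_k$ for every $k\in\Gamma_N$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the least power of two with $\Lambda\ge N^{\gamma_p}$, and define
$$
N_0:=1,\qquad N_{j+1}:=\min\{N,\Lambda N_j^{d-1}\},\quad 0\le j<p .
$$
These are nondecreasing powers of two, and $N_p=N$ by (\ref{gamma}). Consider
$$
\Delta(t):=\sum_{j=0}^{p-1}\Bigl(\frac{N_{j+1}}{N_j}\Bigr)^2\sin^2(\pi N_jt).
$$
If $|t|\le r/N$, then $\Delta(t)\le p\pi^2r^2=1/(4d)$. If the distance $u$ from $t$ to $\bZ$ is at least $1/(2N)$, then $1/(2N_{j+1})\le u\le1/(2N_j)$ for some $j$. In this case $\sin(\pi N_ju)\ge2N_ju\ge N_j/N_{j+1}$, so $\Delta(t)\ge1$.

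For $k\in\Gamma_N$ put
$$
E_k(x):=2\sum_{i=1}^d\sum_{j=0}^{p-1}\Bigl(\frac{N_{j+1}}{N_j}\Bigr)^2\cos\bigl(2\pi N_j(x_i-k_i/N)\bigr).
$$
Up to a constant independent of $k$, this equals $-4\sum_i\Delta(x_i-k_i/N)$. Hence $E_k\ge E_{k'}+3$ on $\Omega_k$ for all $k'\in\Gamma_N\setminus\{k\}$. It follows that
\begin{equation}\label{defT}
T:=\max_{k\in\Gamma_N}\eta(E_k+c_k)-\max_{k\in\Gamma_N}\eta E_k
\end{equation}
equals $\eta c_k$ on $\Omega_k$. Clearly $|T|\le\eta$ everywhere.

It remains to compute $T$ by short gates. By Lemma \ref{simple}, the $2dp$ functions
$$
u_{ij}:=N_j^{-2}\cos(2\pi N_jx_i),\qquad v_{ij}:=N_j^{-2}\sin(2\pi N_jx_i)
$$
are computed by $6dp$ gates of bounded length. In these variables $E_k$ is linear:
\begin{equation}\label{linearE}
E_k=2\sum_{i=1}^d\sum_{l=0}^{p-1}N_{l+1}^2\Bigl(u_{il}\cos\frac{2\pi N_lk_i}N+v_{il}\sin\frac{2\pi N_lk_i}N\Bigr).
\end{equation}
Its norm is at most $CN^2$, where $C$ denotes constants depending only on $d$ and $p$.

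Expand $k$ in mixed radix as
$$
k=\sum_{j=0}^{p-1}\frac N{N_{j+1}}\kappa_j,\qquad \kappa_j\in\{0,\dots,N_{j+1}/N_j-1\}^d .
$$
Order $\Gamma_N$ by the reflected Gray code. That is, run through the $dp$ digits in nested loops, with the digits of $\kappa_0$ innermost and those of $\kappa_{p-1}$ outermost, and reverse the direction of each loop after each pass. Every step changes one digit by $\pm1$, and the indices that share $(\kappa_j,\dots,\kappa_{p-1})$ are consecutive. So at most $(N/N_j)^d$ steps change a digit of $\kappa_j$.

Such a step changes $N_lk_i/N$ by $\pm N_l/N_{j+1}$ for one $i$. For $l>j$ this is an integer, and the corresponding coefficients in (\ref{linearE}) do not change. For $l\le j$ they change by at most
$$
4\pi N_{l+1}^2N_l/N_{j+1}\le4\pi N_{j+1}N_j .
$$
The path through all the $E_k$ therefore has length at most
$$
C\sum_{j=0}^{p-1}\Bigl(\frac N{N_j}\Bigr)^dN_{j+1}N_j=CN^d\sum_{j=0}^{p-1}\frac{N_{j+1}}{N_j^{d-1}}\le CpN^d\Lambda\le\frac{2Cp}\eta .
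$$
The constants $c_k$ contribute at most $2N^d$. Since $\eta N^2\le\eta N^d\le1$, both maxima in (\ref{defT}) are gates of bounded length. One more gate subtracts them.
\end{proof}

We combine these tables with a wavelet expansion.

\begin{theorem}\label{upper}
If $s>d+\gamma_p$, then there is $R=R(d,p,s)$ such that the unit ball of $C^s$ is contained in $\overline{\cF_{15dp}(R)}$. The approximating networks have the form described in Proposition \ref{compile}.
\end{theorem}
\begin{proof}
Fix $C^2$ functions $\phi_1,\dots,\phi_d$ supported in $[-r,r]$ with $|\phi_i|\le1$. In the notation of Lemma \ref{table}, put $\Phi_i(t):=\sum_{k=0}^{N-1}\phi_i(Nt-k)$. Then
\begin{equation}\label{level}
\eta\sum_{k\in\Gamma_N}c_k\prod_{i=1}^d\phi_i(Nx_i-k_i)=T(x)\prod_{i=1}^d\Phi_i(x_i),\qquad x\in[0,1]^d.
\end{equation}
The functions $\eta\Phi_i$ are bounded by $\eta$, and their $C^2$ norms are bounded independently of $N$ because $\eta\le N^{-2}$. By Lemma \ref{simple}, each of them takes three gates. The right side of (\ref{level}) is then obtained from $T$ by $d$ operations $(u,v)\mapsto uv/\eta$ on $[-\eta,\eta]^2$. Hence (\ref{level}) belongs to $\cP(G,\lambda)$, where $G:=6dp+6d+3$ and $\lambda$ is independent of $N$ and of the $c_k$.

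Let $\psi^0$ and $\psi^1$ be a compactly supported orthonormal scaling function and wavelet with more than $s$ continuous derivatives. A function $f$ in the unit ball of $C^s$ has a compactly supported $C^s$ extension to $\bR^d$ of bounded norm. It therefore has a uniformly convergent expansion
$$
f(x)=\sum_{j\ge0}\sum_{e\in\{0,1\}^d}\sum_{k\in\bZ^d}c_{j,e,k}\prod_{i=1}^d\psi^{e_i}(2^jx_i-k_i),\qquad |c_{j,e,k}|\le C2^{-js},
$$
where $C$ is independent of $f$ (see \cite{Daubechies,Meyer}). Choose $M\in\bN$ such that both functions $\psi^0(M\cdot)$ and $\psi^1(M\cdot)$ are supported in $[-r,r]$.

For fixed $j$ and $e$, split the sum over $k$ into $M^d$ parts by writing $k_i=M(k_i'-1)+\mu_i$ with $0\le\mu_i<M$. For fixed $\mu$ put
$$
N:=2^{j+2},\qquad t_i:=\frac1N\Bigl(1+\frac{2^jx_i-\mu_i}M\Bigr).
$$
Then $2^jx_i-k_i=M(Nt_i-k_i')$. For $x\in[0,1]^d$ we have $0<Nt_i\le N-2$, so only indices $k'\in\Gamma_N$ contribute. Each part is thus a multiple of a function (\ref{level}) of the variable $t$, with $\phi_i=\psi^{e_i}(M\cdot)/\max|\psi^{e_i}|$. The multiplier is at most
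$$
C'2^{-js}N^{d+\gamma_p}\le C''2^{-j(s-d-\gamma_p)} .
$$
Each $t_i$ is an affine function of $x$ of norm at most $1$, so substituting it does not increase the lengths of the gates.

We have written $f=\sum_\nu c_\nu f_\nu$ with $f_\nu\in\cP(G,\lambda)$. There are $(2M)^d$ terms for each $j$, and their coefficients decay geometrically in $j$. So $\sum_\nu|c_\nu|^{1/(2G)}$ is bounded independently of $f$. Proposition \ref{compile} applies with width $d+G+1=6dp+7d+4\le15dp$.
\end{proof}

\section{Metric Entropy of ReLU Networks of Bounded Cost}

This section bounds the entropy of $\cF_m(R)$. Merging adjacent layers will give the bound $O(\eps^{-1}\log(1/\eps))$. To exclude the endpoint $s=d$ and to bound the width from below, we need to save a power of $\eps$.

The saving comes from the following geometric lemma. The first half of its proof is a packing argument of the kind used for cap coverings of convex bodies \cite{ELR}.

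\begin{lemma}\label{hull}
Let $\ell_1,\dots,\ell_n$ be affine functions on $\bR^D$ whose gradients $w_k$ satisfy $\sum_k\|w_{k+1}-w_k\|_2\le V$, where $V\ge1$. There is a set $Z$ of at most $C_DV^{1-3^{-D}}$ indices such that
$$
\max_{k\in Z}\ell_k(u)\ge\max_{1\le k\le n}\ell_k(u)-1\quad\mbox{whenever }\|u\|_2\le1 .
$$
The constant $C_D$ depends only on $D$.
\end{lemma}
\begin{proof}
We use induction on $D$. For $D=0$ one index suffices. Let $D\ge1$, let $\mathbb B$ be the Euclidean unit ball, and put $h:=\max_k\ell_k$. Discarding functions does not lengthen the path, so we may assume that each $\ell_k$ equals $h$ somewhere in $\mathbb B$. Consider the compact convex sets
$$
T_k:=\{u\in\mathbb B:h(u)-\ell_k(u)\le1/2\}.
$$
For $1\le q\le D$ put
$$
t_q:=V^{3^{-q}},\qquad \tau_q:=\frac1{16\sqrt D\,t_q^2},\qquad \nu:=\frac1{D!}\prod_{q=1}^D\tau_q .
$$
Since $2\sum_{q=1}^D3^{-q}=1-3^{-D}$, the number $1/\nu$ is a constant multiple of $V^{1-3^{-D}}$. We call $k$ {\it thick} if $\vol(T_k)\ge\nu$, and {\it thin} otherwise.

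We first treat the points where a thick index attains the maximum. Among the pairs $(u,k)$ with $u\in\mathbb B$, $k$ thick and $\ell_k(u)=h(u)$, choose a maximal family for which the sets $u+T_k\subseteq2\mathbb B$ are disjoint. It has at most $\vol(2\mathbb B)/\nu$ members, and we put their indices into $Z$. For any such pair $(u,k)$ there are a chosen pair $(u',k')$ and points $y\in T_k$, $y'\in T_{k'}$ with $u+y=u'+y'$. The affine function $\ell:=\ell_k-\ell_{k'}$ satisfies
$$
h(u)-\ell_{k'}(u)=\ell(u)=\ell(u')+\ell(y')-\ell(y)\le0+\tfrac12+\tfrac12,
$$
as required.

We turn to the thin indices. A compact convex set $T\subseteq\bR^D$ lies in a rectangular box of volume at most $D!\,\vol(T)$. This standard fact follows by induction: the volume of $T$ is at least $1/D$ times its diameter times the volume of its projection along that diameter. If $k$ is thin and $\theta_1\le\dots\le\theta_D$ are the sides of such a box for $T_k$, then $\theta_q\le\tau_q$ for some $q$. We then say that $k$ has type $q$. In this case there is an orthogonal projection $\Pi$ of rank $q$ with
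\begin{equation}\label{thin}
{\rm diam}(\Pi T_k)\le\frac1{16t_q^2}.
\end{equation}

Fix $q$ and write $t=t_q$. Cut the indices into at most $2V/t$ consecutive runs, in each of which the path of gradients has length at most $t$. Let $J$ be a run that contains an index $k$ of type $q$, and let $\Pi$ be as in (\ref{thin}). Choose $u_0\in\mathbb B$ with $\ell_k(u_0)=h(u_0)$, and let $U$ be the set of $u\in\mathbb B$ such that $h(u)=\ell_j(u)$ for some $j\in J$. For such $u$ and $j$,
$$
h(u)-\ell_k(u)\le(w_j-w_k)\cdot(u-u_0)\le2t .
$$
By convexity of $h-\ell_k$, we get $u_0+(u-u_0)/(4t)\in T_k$. So (\ref{thin}) gives $\|\Pi(u-u_0)\|_2\le1/(4t)$ on $U$. Consequently the affine functions
$$
\tilde\ell_j(u):=\ell_j(u)-\ell_k(u)-(w_j-w_k)\cdot\Pi(u-u_0),\qquad j\in J,
$$
differ from $\ell_j-\ell_k$ by at most $1/4$ on $U$.

These functions depend only on $(I-\Pi)u$, which lies in a unit ball of dimension $D-q$, and their gradients form a path of length at most $t$. The induction hypothesis, applied to the functions $2\tilde\ell_j$, selects at most $C_{D-q}(2t)^{1-3^{q-D}}$ indices that give $\max_{j\in J}\tilde\ell_j$ to within $1/2$. The corresponding $\ell_j$ give $h$ on $U$ to within $1$. We add these indices to $Z$ for every such run. Their total number is at most
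$$
\frac{2V}{t}\cdot2C_{D-q}\,t^{1-3^{q-D}}=4C_{D-q}V^{1-3^{-D}} .
$$
Doing this for $q=1,\dots,D$ covers all points where a thin index attains the maximum.
\end{proof}

Each neuron obeys a recursion of Lindley's type \cite{Lindley}. By induction, a sequence of vectors with $z_j=\max\{z_{j-1}+s_j,h_j\}$ satisfies
\begin{equation}\label{lindley}
z_j=\max\Bigl\{z_0+\sum_{l=1}^js_l,\ \max_{1\le k\le j}\Bigl(h_k+\sum_{l=k+1}^js_l\Bigr)\Bigr\}.
\end{equation}
Thus errors in the $h_k$ do not accumulate, and errors in the $s_l$ matter only through their partial sums. The next lemma makes this precise.

\begin{lemma}\label{stability}
Let $S_j,H_j:\bR^m\to\bR^m$ be $\alpha_j$-Lipschitz, and suppose that
$$
z_j=\max\{z_{j-1}+S_j(z_{j-1})+q_j,\ H_j(z_{j-1})+r_j\},\qquad z_j'=\max\{z'_{j-1}+S_j(z'_{j-1}),\ H_j(z'_{j-1})\}.
$$
If $\|z_0-z_0'\|$, all $\|r_j\|$ and all $\|\sum_{l\le j}q_l\|$ are at most $\omega$, then $\|z_j-z'_j\|\le3\omega\exp(\sum_l\alpha_l)$.
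\end{lemma}
\begin{proof}
Put $e_j:=\|z_j-z'_j\|$. Comparing (\ref{lindley}) term by term for the two sequences gives $e_j\le3\omega+\sum_{l\le j}\alpha_le_{l-1}$. By induction, $e_j\le3\omega\prod_{l\le j}(1+\alpha_l)$.
\end{proof}

For the remainder of this section, $C$ denotes positive quantities bounded by $e^{c(1+R)}$, where $c$ depends only on $m$ and $d$.

Consider a block of $k$ consecutive layers, not including the first, in a network of cost at most $R$. Number them $1,\dots,k$, write $A_l(z):=\bP_lz+\bbb_l$, and let $\alpha$ be their total cost. For $z\in\bR^m$ let $y_0:=z$ and $y_l:=\sigma(y_{l-1}+A_l(y_{l-1}))$, and define
$$
S(z):=\sum_{l=1}^kA_l(z),\qquad H(z):=\max_{1\le l\le k}\sum_{i=l+1}^kA_i(z),\qquad Q(z):=\sum_{l=1}^k\bP_l(y_{l-1}-z).
$$
The maps $S$ and $H$ are $\alpha$-Lipschitz. The map $Q$ is $(1+e^\alpha)\alpha$-Lipschitz, and hence $4\alpha$-Lipschitz if $\alpha\le1$. If $z$ is a state that the network takes on entering the block, then $\|y_l-z\|\le C\alpha$ by (\ref{basic}). Formula (\ref{lindley}) then gives
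\begin{equation}\label{block}
y_k=\max\{z+S(z)+Q(z),\ H(z)+r\},\qquad \|Q(z)\|,\|r\|\le C\alpha^2,\quad \|H(z)\|\le C\alpha,
\end{equation}
with a remainder $r$ that depends on $z$. For a block of one layer, $Q$, $H$ and $r$ vanish.

For any $\delta>0$, the layers after the first can be cut into at most $2R/\delta+1$ blocks, each of which is a single layer or has cost at most $\delta$. Indeed, if the blocks are chosen greedily, any two consecutive ones have total cost greater than $\delta$.

\begin{proposition}\label{merge}
Let $0<\eps\le1$. Every function in $\cF_m(R)$ is within $C\eps$ of the output of a network of width $m$, cost at most $R$ and depth at most $2R/\eps+2$, in which all entries of $\bW_1$, $\bP_n$, $\bbb_n$ and $\ell$ are multiples of $\eps^2$.
\end{proposition}
\begin{proof}
Form blocks with $\delta=\eps$. Replace the $j$-th block by the layer $z\mapsto\sigma(z+\tilde S_j(z))$, where $\tilde S_j$ is obtained by rounding the coefficients of $S_j$ towards zero to multiples of $\eps^2$. Round the first layer and the output in the same way. The cost does not increase.

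By (\ref{block}), the original states at the ends of the blocks satisfy $z_j=\max\{z_{j-1}+\tilde S_j(z_{j-1})+q_j,r_j\}$. Here $\|r_j\|\le C\eps$ and $\|q_j\|\le C\eps\alpha_j+C\eps^2$, where $\alpha_j$ is the cost of the block. Thus $\sum_j\|q_j\|\le C\eps$, and Lemma \ref{stability} applies with $H_j=0$.
\end{proof}

We are now in a position to obtain the power saving. We use longer blocks, shorten the maps $H$ by Lemma \ref{hull}, and keep only a random sample of the maps $Q$, following Maurey's method \cite{Pisier}.

\begin{theorem}\label{entropy}
There is a constant $c=c(m,d)$ such that
$$
\cH(\cF_m(R),\eps)\le e^{c(1+R)}\,\eps^{-1+3^{-m-2}},\qquad R>0,\quad 0<\eps\le1 .
$$
\end{theorem}
\begin{proof}
We first take $\eps=K^{-6}$ with an integer $K\ge2$, and consider a network as in Proposition \ref{merge}. It has at most $CK^6$ layers. Form blocks with $\delta=K^{-5}$, and cut them further into blocks of at most $K$ layers. This gives $J\le CK^5$ blocks, each of which is a single layer or has cost at most $K^{-5}$. Let $\alpha_j,S_j,H_j,Q_j$ belong to the $j$-th block. Let $z_j(x)$ be the state after that block, with $z_0=\cN_1$.

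{\it Shortening the maxima.} Each component of $H_j$ is a maximum of affine functions whose gradients form a path of Euclidean length at most $K^{-5}=K\eps$. All states lie in a Euclidean ball of radius $C$ about the origin. After rescaling, Lemma \ref{hull} applies with $V=CK$. Hence, by keeping at most $CK^{1-3^{-m}}$ affine functions in each component, we obtain an $\alpha_j$-Lipschitz map $\tilde H_j$ with $\|H_j-\tilde H_j\|\le\eps$ on this ball.

{\it Sampling the interactions.} Let $\xi_1,\dots,\xi_J$ be independent random variables, equal to $K$ with probability $1/K$ and to $0$ otherwise. Put
$$
X_j(x):=\sum_{l\le j}(1-\xi_l)Q_l(z_{l-1}(x)).
$$
The summands are independent and centered, and by (\ref{block}) they are bounded by $CK^{-9}$. By Hoeffding's inequality, a given component of $X_j(x)$ exceeds $\eps$ in absolute value with probability at most
$$
2\exp\Bigl(-\frac{K^{-12}}{CK^5K^{-18}}\Bigr)=2e^{-K/C}.
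$$
We take a union bound over all components, all $j$, and all $x$ in the grid of mesh $K^{-7}$ in $[0,1]^d$. The total probability is at most $1/4$ once $K\ge K_0$, where $K_0$ may be taken of the form $e^{c(1+R)}$. Each $X_j$ is $CK$-Lipschitz in $x$. So with probability at least $3/4$,
\begin{equation}\label{sample1}
\|X_j(x)\|\le C\eps\quad\mbox{for all $j$ and all }x\in[0,1]^d.
\end{equation}
By Markov's inequality, each of the bounds
\begin{equation}\label{sample2}
\sum_j\xi_j\alpha_j\le4R,\qquad \#\{j:\xi_j\ne0\}\le4J/K
\end{equation}
fails with probability at most $1/4$. We fix a realization satisfying (\ref{sample1}) and (\ref{sample2}).

{\it The approximation.} Define $z'_0:=\cN_1$ and
$$
z'_j:=\max\{z'_{j-1}+S_j(z'_{j-1})+\xi_jQ_j(z'_{j-1}),\ \tilde H_j(z'_{j-1})\}.
$$
We apply Lemma \ref{stability} to the maps $S_j+\xi_jQ_j$ and $\tilde H_j$. They are Lipschitz with constants $\alpha_j(1+4\xi_j)$, whose sum is at most $17R$. By (\ref{block}), the perturbations are $q_j=(1-\xi_j)Q_j(z_{j-1})$ and vectors $r_j$ of norm at most $\eps+CK^{-10}$. In view of (\ref{sample1}), the output $\ell\circ z_J$ is within $C\eps$ of $\ell\circ z'_J$.

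{\it Counting.} The function $\ell\circ z'_J$ is determined by the first layer, the output $\ell$, the maps $S_j$ and $\tilde H_j$, the set of $j$ with $\xi_j\ne0$, and the layers of these blocks. Padding each of these blocks to $K$ layers with identity layers, we have at most $4J$ such layers by (\ref{sample2}). Altogether there are at most $CK^{6-3^{-m}}$ numbers, each a multiple of $K^{-12}$ of size at most $C$. Therefore
$$
\cH(\cF_m(R),CK^{-6})\le CK^{6-3^{-m}}\log K\le C\bigl(K^{6}\bigr)^{1-3^{-m-2}},\qquad K\ge K_0 .
$$
For a general $\eps\in(0,1]$, take the least integer $K\ge K_0$ for which the radius $CK^{-6}$ on the left is at most $\eps$.
\end{proof}

\section{Necessary and Sufficient Smoothness for Convergence}

In this section, we combine Theorems \ref{upper} and \ref{entropy} and discuss the consequences for residual networks. The numbers $\gamma_p$ are those in (\ref{gamma}).

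\begin{theorem}\label{main}
Let $d\ge2$ and $s>0$.
\begin{enumerate}
\item {\bf (Critical smoothness)} The inclusion $C^s\subseteq\cA$ holds if and only if $s>d$. If $s\le d$, then $\cA\cap C^s$ is of the first category in $C^s$.
\item {\bf (Minimal width)} Let $s>d$, and let $p$ be the least positive integer with $\gamma_p<s-d$. The least width $m(s,d)$ for which $C^s\subseteq\cA_{m(s,d)}$ satisfies
$$
\log_3\frac s{s-d}-2\le m(s,d)\le15dp .
$$
In particular, for every fixed $d\ge3$ we have $m(s,d)\asymp\log\frac1{s-d}$ as $s\downarrow d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\gamma_p\to0$, Theorem \ref{upper} gives the inclusion for $s>d$ and the upper bound on the width.

The set $\overline{\cF_m(R)}\cap C^s$ is closed in $C^s$. If it contains a ball of $C^s$, then (\ref{KTbound}) and Theorem \ref{entropy} imply
\begin{equation}\label{necessary}
\frac ds\le1-3^{-m-2}.
\end{equation}
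Thus $\cA_m\cap C^s$ is of the first category whenever (\ref{necessary}) fails. For $s\le d$ it fails for all $m$, and Baire's theorem completes the proof of the first claim. For $s>d$, the inclusion $C^s\subseteq\cA_m$ forces (\ref{necessary}), which is the stated lower bound. Finally, if $d\ge3$ and $s-d\le1$, then $p\le2+\log_{d-1}\frac1{s-d}$.
\end{proof}

The same estimates describe the size of the classes and the cost that is needed below the critical smoothness. We define the entropy exponent at width $m$ by
$$
\beta_m:=\sup_{R>0}\ \limsup_{\eps\to0}\frac{\log\cH(\cF_m(R),\eps)}{\log(1/\eps)} .
$$

\begin{theorem}\label{exponent}
Let $d\ge2$ and $m\ge15d$.
\begin{enumerate}
\item It holds that $3^{-m-2}\le1-\beta_m\le\gamma_{\lfloor m/(15d)\rfloor}$. Hence $\beta_m\to1$, and $1-\beta_m=e^{-\Theta(m)}$ for every fixed $d\ge3$.
\item Let $0<s\le d$, and let $R(\eps)$ be the infimum of those $R$ for which every function in the unit ball of $C^s$ is within $\eps$ of an element of $\cF_m(R)$. Then $R(\eps)\asymp\log(1/\eps)$ as $\eps\to0$.
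\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{entropy} gives $1-\beta_m\ge3^{-m-2}$. With $p=\lfloor m/(15d)\rfloor$, Theorem \ref{upper} and (\ref{KTbound}) give $\beta_m\ge d/(d+\gamma_p)\ge1-\gamma_p$.

If $R>R(\eps)$, then the $2\eps$-entropy of the unit ball of $C^s$ is at most $e^{c(1+R)}\eps^{-1+3^{-m-2}}$. By (\ref{KTbound}) it is at least a constant multiple of $1/\eps$. This gives the lower bound on $R(\eps)$.

For the upper bound, let $\|f\|_{C^s}\le1$ and $\eps\le1$. Extension and mollification give a function $g$ within $\eps/2$ of $f$ such that $\|g\|_{C^{d+2}}\le2^k$, where $k\in\bN$ and $k=O(\log(2/\eps))$. By Theorem \ref{upper} with $p=1$, the function $2^{-k}g$ is within $2^{-k-1}\eps$ of the output $B(z-1)$ of a network of bounded cost, where $B\ge2$. Then $2^k|z-1|\le(1+\eps)/B\le1$. Append $k$ layers $z\mapsto\sigma(2z-1)$, each of cost $2$. They multiply $z-1$ by $2^k$, so the new output is within $\eps$ of $f$.
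\end{proof}

We remark that for $d=2$ the critical smoothness is determined by Theorem \ref{main}, but the order of the minimal width is not. As $s\downarrow2$, our bounds place it between constant multiples of $\log\frac1{s-2}$ and $\frac1{s-2}$.

We close with an interpretation for residual networks. Consider networks of fixed width and depth $L$ whose layers after the first have the scaled residual form
\begin{equation}\label{resnet}
z_n=\sigma\Bigl(z_{n-1}+\frac1L({\bf U}_nz_{n-1}+{\bf c}_n)\Bigr),\qquad 2\le n\le L,
\end{equation}
and whose parameters, including those of the first and output layers, are bounded independently of $L$. Their costs are bounded, so all their uniform limits lie in $\cA$.

Conversely, take a network from Theorem \ref{upper}, with depth $L_0$ and cost at most $R$, and let $L\ge2L_0$. By (\ref{split}), its $n$-th layer, $n\ge2$, can be split into $\lceil a_nL/(2R)\rceil$ equal layers. This gives at most $L$ layers. After adding identity layers, we obtain the form (\ref{resnet}) with $\|{\bf U}_n\|+\|{\bf c}_n\|\le2R$.

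Hence, for $d\ge2$, depth alone enables the networks (\ref{resnet}), at a sufficient fixed width and with bounded weights, to converge to every function of class $C^s$ precisely when $s>d$. The necessity of this condition concerns affine residual branches. It does not extend to residual units that contain a hidden ReLU layer of their own, whose limits include all Barron functions \cite{EMW}.

\end{document}
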